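# Sensors and Riccati weights in LQ-optimal control of hyperbolic PDEs with unequal travel times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Linear-Quadratic (LQ) problem for transport equations that are coupled, controlled and observed at the boundary, under Hautus conditions for stabilizability and detectability. For equal speeds, the optimal control is a boundary feedback, and the weight $P$ that replaces $I+D^*D$ in the Riccati equation is explicit. We ask whether these objects persist, at least approximately, when the speeds differ. We give the answer for Lebesgue-almost every choice of the boundary matrices, with one exceptional set for all travel times. If the travel times have rational rank $d\ge2$, the optimal feedback reads a dense set of points, and a static feedback needs $(\log 1/\varepsilon)^{d-1+o(1)}$ point sensors to be $\varepsilon$-optimal on the unit ball of initial states. With at least two inputs, $P$ determines all ratios of the travel times. With one input, it determines exactly their integer relations.

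## 1. Introduction

The LQ-optimal control problem asks for the input that minimizes
$$J(z_0,u)=\int_0^\infty \|u(t)\|^2+\|y(t)\|^2\,dt$$
along the trajectories of a linear system. For bounded control and observation operators, it is solved by a Riccati equation whose quadratic term contains the inverse of $I+D^*D$, where $D$ is the feedthrough. For unbounded operators this weight is in general incorrect [3, 4, 5]. One has to factor the Popov function $\Phi=I+\hat{\mathbf G}^*\hat{\mathbf G}$ of the transfer function $\hat{\mathbf G}$ as $\boldsymbol\chi^*\boldsymbol\chi$ and use
$$P=\Omega^*\Omega,\qquad \Omega=\lim_{s\to+\infty}\boldsymbol\chi(s).$$

Hastir, Jacob and Zwart [1, 2] carried this out for $n$ boundary-coupled transport equations with a common speed. Their optimal feedback measures only the $n$ outgoing boundary values. Their weight is $P=I+D^*D+B^*\Pi B$, where $B$ is the boundary input matrix and $\Pi$ solves a matrix Riccati equation. Commensurate travel times reduce to this case by subdivision [2], and general speeds are proposed as future work in [1].

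In this note, we ask how many point measurements are needed when the travel times $\tau_1,\dots,\tau_n$ differ, and how $P$ depends on them. We assume Hautus conditions and prove the following for almost every choice of the boundary matrices.

* If the $\tau_i$ span a space of dimension $d\ge2$ over $\mathbb Q$, the best static feedback with $N$ point sensors has worst-case excess cost $\exp(-N^{1/(d-1)+o(1)})$. The sensor positions are free, and an arbitrary bounded state feedback may be added (Theorem 1).
* With at least two inputs, $\|P(\tau)-P(\tau')\|$ lies between $h^{-Mh}$ and $Me^{-ch}$. Here $h$ is the size of the smallest integer vector $k$ for which $k\cdot\tau$ and $k\cdot\tau'$ differ in sign. In particular, $P$ determines $\tau$ up to scale. With one input, integer relations take the place of signs (Theorem 2).
* If the Hautus conditions hold uniformly in $\tau$, the solution of [1] is isolated. Any difference between the travel times moves $P$ by at least a fixed amount and makes every boundary feedback suboptimal by at least a fixed amount (Corollary 1).

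Several ingredients are known. For stable systems, the existence of $\Omega$ and of a series for the spectral factor follows from almost periodic factorization [8, 9, 10], and LQ theory for systems with delays in the impulse response is developed in [6, 7]. Positive trigonometric polynomials in two variables need not have polynomial factors [12], and exponential truncation estimates for scalar factors appear in [11]. Our upper bounds use the polynomial approximation argument of [13]; related decay estimates for LQ gains on networks are in [14]. Stability and controllability are known to depend on the arithmetic of the delays [15, 16]. For one input, $P$ is a Szegő-type geometric mean, and its continuity at rationally independent travel times is akin to the limit formula for Mahler measures [17].

The contribution here consists of the lower bounds, which nearly match the upper bounds and which we have not found in the literature. We obtain them by finding a nonzero integer Taylor coefficient at the zero system and propagating this information with Cartan's estimate.

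Section 2 presents the system class and the optimal feedback, with estimates that are uniform in the travel times. Section 3 contains the two theorems. An example is treated in Section 4, and perspectives are given in Section 5.

## 2. System class and optimal feedback

For $n\ge2$ and $\zeta\in[0,1]$, we consider
$$\begin{aligned}
\frac{\partial z}{\partial t}&=-\frac{\partial}{\partial\zeta}(\Lambda z),\qquad z(\cdot,0)=z_0,\\
(\Lambda z)(0,t)&=A(\Lambda z)(1,t)+Bu(t),\\
y(t)&=C(\Lambda z)(1,t)+Du(t),
\end{aligned}\tag{1}$$
with $u(t)\in\mathbb C^p$ and $y(t)\in\mathbb C^m$. The entries of $\Lambda=\operatorname{diag}(\lambda_i(\zeta))$ are measurable, positive, bounded and bounded away from zero. The state space is $X=L^2(0,1;\mathbb C^n)$ with $\|z\|^2=\int_0^1z^*\Lambda z\,d\zeta$.

The matrices $A,B,C,D$ are called $A_d,B_d,C_d,D_d$ in [1]. They may range over the real or over the complex matrices. In either case we regard $\theta=(A,B,C,D)$ as a point of a Euclidean space $\mathbb R^\nu$.

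### 2.1. System theoretic properties

Put $q_i(\zeta)=\int_0^\zeta\lambda_i^{-1}$ and $\tau_i=q_i(1)$. By the method of characteristics, $(\lambda_iz_i)(\zeta,t)=v_i(t-q_i(\zeta))$. The values of $v_i$ on $(-\tau_i,0)$ encode $z_0$, and we set $v_i=0$ before $-\tau_i$, so that $\|z_0\|=\|v\|_{L^2(-\infty,0)}$. With $(Ev)_i(t)=v_i(t-\tau_i)$, system (1) becomes
$$v=AEv+Bu,\qquad y=CEv+Du\qquad(t>0).$$
The symbol of $E$ is $E(s)=\operatorname{diag}(e^{-s\tau_i})$.

**Definition 1.** The *Hautus margin* $\eta(\theta,\tau)$ is the infimum, over $\operatorname{Re}s\ge0$, of the $n$-th singular values of the two matrices
$$\begin{bmatrix}AE(s)-I&B\end{bmatrix},\qquad \begin{bmatrix}I-AE(s)\\ CE(s)\end{bmatrix}.\tag{2}$$
The *Hautus conditions* hold if $\eta(\theta,\tau)>0$.

For equal travel times, these conditions are the discrete-time stabilizability and detectability of $(A,B,C)$. The margin is 1-Lipschitz in $\theta$, and $\eta(\theta,\tau)\ge1-\|A\|$.

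In this section we assume $\eta(\theta,\tau)\ge\eta_0>0$. The positive constants $c,M$ may change from line to line. They depend only on the dimensions, on $\eta_0$ and on an upper bound for $\|\theta\|$.

For $k\in\mathbb Z^n$ write $|k|=\sum|k_i|$, and define
$$\Gamma=\{k\cdot\tau:k\in\mathbb Z^n\},\qquad\Gamma_+=\Gamma\cap[0,\infty),\qquad \ell(\gamma)=\min\{|k|:k\cdot\tau=\gamma\}.$$
The rank $d$ of the group $\Gamma$ is the *rational rank* of $\tau$. At most $(2r+1)^n$ elements of $\Gamma$ satisfy $\ell(\gamma)\le r$.

For $x=(v,u)$ put
$$Rx=(AE-I)v+Bu,\qquad Hx=CEv+Du,\qquad Wx=(u,Hx).$$
These operators act on $L^2(0,\infty)$, on $\ell^2(\Gamma_+)$ and on $\ell^2(\Gamma_+\setminus\{0\})$, with functions extended by zero.

**Lemma 1.** *On each of these three spaces,*
$$\|\psi\|\le M\|R^*\psi\|,\qquad\|x\|\le M(\|Rx\|+\|Wx\|).\tag{3}$$
*Moreover, if $x\in L^2_{\rm loc}[0,\infty)$ and $Rx,Wx\in L^2$, then $x\in L^2$.*

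*Proof.* We use the matrix corona theorem [18, 19]. It states that an $H^\infty$ matrix function $Y$ with $YY^*\ge\eta_0^2I$ on the right half-plane has an $H^\infty$ right inverse, with norm bounded in terms of $\eta_0$, $\|Y\|_\infty$ and the dimensions. Hence the matrices (2) have a right and a left inverse, respectively, of norm at most $M$. Since $(I-AE)v=Bu-Rx$ and $CEv=Hx-Du$, this gives (3) on $L^2(0,\infty)$. Causality of the left inverse gives the last assertion.

We pass to sequences in the spirit of [20]. Replace a finitely supported sequence $\phi$ on $\Gamma_+$ by $\varepsilon^{-1/2}\sum_\gamma\phi(\gamma)1_{(\gamma,\gamma+\varepsilon)}$. For small $\varepsilon$, this commutes with $E$ and $E^*$ on the given sequence and preserves all the norms in (3). Density then gives (3) on $\ell^2(\Gamma_+)$. On $\Gamma_+\setminus\{0\}$, use the intervals $(\gamma-\varepsilon,\gamma)$. ∎

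### 2.2. The optimality system

On sequences $\xi=(v,u,\psi,y)$ in $\ell^2(\Gamma_+)$, consider the self-adjoint operator
$$\mathcal K=\begin{bmatrix}0&0&E^*A^*-I&E^*C^*\\0&I&B^*&D^*\\AE-I&B&0&0\\CE&D&0&-I\end{bmatrix}.\tag{4}$$
To compare two vectors of travel times, we use
$$\begin{aligned}
h_{\rm sgn}(\tau,\tau')&=\min\{|k|:\operatorname{sgn}(k\cdot\tau)\ne\operatorname{sgn}(k\cdot\tau')\},\\
h_{\rm rel}(\tau,\tau')&=\min\{|k|:\text{exactly one of }k\cdot\tau,\ k\cdot\tau'\text{ is zero}\},
\end{aligned}$$
where $\operatorname{sgn}0=0$ and $\min\emptyset=\infty$. The first quantity corresponds to the usual distance between orderings of a group [21]. We have $2\le h_{\rm sgn}\le h_{\rm rel}$. Furthermore, $h_{\rm sgn}=\infty$ exactly when $\tau$ and $\tau'$ are proportional, because two different ratios are separated by a rational number.

**Lemma 2.** *The operator $\mathcal K$ has an inverse $\mathcal G=\mathcal G_\tau$ of norm at most $M$, whose blocks satisfy*
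$$\|\mathcal G(\gamma,\gamma')\|\le Me^{-c\ell(\gamma-\gamma')}.\tag{5}$$
*If also $\eta(\theta,\tau')\ge\eta_0$, $k\cdot\tau\ge0$ and $h_{\rm sgn}(\tau,\tau')>r+|k|$ for an integer $r\geq 0$, then*
$$\|\mathcal G_\tau(0,k\cdot\tau)-\mathcal G_{\tau'}(0,k\cdot\tau')\|\le Me^{-cr}.\tag{6}$$

*Proof.* The equation $\mathcal K\xi=g$ reads
$$R^*\psi+H^*y+(0,u)=(g_1,g_2),\qquad Rx=g_3,\qquad Hx=y+g_4.$$
Pairing the first equality with $x$ gives $\|u\|^2+\|y\|^2\le\|g\|\|\xi\|$. By (3), $\|\xi\|\le M(\|g\|+\|u\|+\|y\|)$. Hence $\|\xi\|\le M\|g\|$, and the self-adjoint operator $\mathcal K$ is invertible.

Fix a constant $b\ge\|\mathcal K\|$ independent of $\tau$. The series
$$\mathcal K^{-1}=b^{-2}\sum_{j\ge0}\mathcal K(I-b^{-2}\mathcal K^2)^j$$
converges at a uniform geometric rate. So there are polynomials $\pi_r$ of degree at most $r$, independent of $\tau$, with $\|\mathcal G-\pi_r(\mathcal K)\|\le Me^{-cr}$.

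We can write $(\mathcal K\xi)(\gamma)=\sum_\kappa K_\kappa\xi(\gamma+\kappa\cdot\tau)$, where $\kappa\in\{0,\pm e_1,\dots,\pm e_n\}$ and the matrices $K_\kappa$ do not depend on $\tau$. Thus $\pi_r(\mathcal K)(\gamma,\gamma')=0$ if $\ell(\gamma-\gamma')>r$, which gives (5).

Finally, $\mathcal K^j(0,k\cdot\tau)$ is the sum of the products $K_{\kappa_1}\cdots K_{\kappa_j}$ for which $(\kappa_1+\dots+\kappa_l)\cdot\tau\ge0$ for all $l$ and $(\kappa_1+\dots+\kappa_j-k)\cdot\tau=0$. For $j\le r$ these conditions are the same for $\tau$ and $\tau'$, which gives (6). ∎

### 2.3. The optimal feedback

Let $\Sigma=\{(i,\gamma):1\le i\le n,\ \gamma\in\Gamma,\ 0\le\gamma<\tau_i\}$. For $(i,\gamma)\in\Sigma$, define the point $\zeta_{i,\gamma}\in(0,1]$ by $q_i(\zeta_{i,\gamma})=\tau_i-\gamma$. With subscripts indicating the components of $\xi$, set
$$S=\mathcal G_{uu}(0,0),\qquad F_{i,\gamma}=-\mathcal G_{u\psi}(0,\gamma)Ae_i-\mathcal G_{uy}(0,\gamma)Ce_i.\tag{7}$$
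By (5),
$$\|F_{i,\gamma}\|\le Me^{-c\ell(\gamma)}.\tag{8}$$
Hence $\mu=\sum_\Sigma F_{i,\gamma}e_i^*\delta_{\tau_i-\gamma}$ is a measure of total variation at most $M$, and
$$(\mu*v)(t)=\sum_{(i,\gamma)\in\Sigma}F_{i,\gamma}\,(\lambda_iz_i)(\zeta_{i,\gamma},t).$$
Let $\mathbf F$ be the Laplace transform of $\mu$, and put
$$\mathbf Q(s)=\begin{bmatrix}AE(s)-I&B\\-\mathbf F(s)&I\end{bmatrix}.$$

**Proposition 1.** *The matrix $P:=S^{-1}$ exists and satisfies $I\le P\le MI$. Moreover, $\|\mathbf Q(s)^{-1}\|\le M$ for $\operatorname{Re}s\ge0$. Every $z_0\in X$ has a unique optimal input, this input satisfies $u=\mu*v$, and every input of finite cost satisfies*
$$J(z_0,u)-J^{opt}(z_0)=\int_0^\infty\|P^{1/2}(u-\mu*v)(t)\|^2\,dt.\tag{9}$$

*Proof. Step 1: the weight.* For $a\in\mathbb C^p$, let $x^a$ be the $(v,u)$-part of $\mathcal G[(0,a,0,0)\delta_0]$. Then $Rx^a=0$. Pairing the first two rows of (4) with $x=(v,u)\in\ker R$ gives
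$$\langle Wx,Wx^a\rangle=\langle u(0),a\rangle.\tag{10}$$
In particular $\|Sa\|^2\le\|Wx^a\|^2=\langle Sa,a\rangle$, so $0\le S\le I$.

The sequence $R[(Ba,a)\delta_0]$ vanishes at $0$. By Lemma 1, it has a preimage supported in $\Gamma_+\setminus\{0\}$ of norm at most $M\|a\|$. Subtracting this preimage gives $x\in\ker R$ with $u(0)=a$ and $\|x\|\le M\|a\|$. Now (10) yields $\|a\|^2\le M\|a\|\langle Sa,a\rangle^{1/2}$, so $S\ge cI$.

*Step 2: the feedback law.* Suppose that $\xi$ satisfies the four homogeneous equations given by the rows of (4) at all times in $t+\Gamma_+$, with $E$ acting on the actual past of $v$. Then $\Xi(\gamma)=\xi(t+\gamma)$ satisfies
$$(\mathcal K\Xi)(\gamma)=-\sum_{i:\,\gamma<\tau_i}(0,0,Ae_i,Ce_i)\,v_i(t+\gamma-\tau_i).$$
By (5) and absolute convergence, $\mathcal G\mathcal K=I$ also holds on bounded sequences, including bounded $L^2(0,\infty)$-valued ones. Whenever $\Xi$ is bounded, (7) therefore gives $u(t)=(\mu*v)(t)$.

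*Step 3: the closed loop.* Take $\xi=\mathcal G[(0,a,a',0)\delta_0]$, which is summable by (5). Step 2 applies at each positive $t\in\Gamma$, and $(\mu*v)(0)=0$. Hence $\hat x(s)=\sum_\gamma x(\gamma)e^{-s\gamma}$ satisfies
$$\mathbf Q(s)\hat x(s)=\big(a',\ Sa+\mathcal G_{u\psi}(0,0)a'\big).$$
Together with Step 1, this proves the bound on $\mathbf Q^{-1}$. It also shows that $\mathbf Q(s)^{-1}(0,e)=\widehat{x^{Pe}}(s)$.

Applying (10) to the delayed copies of $x^a$ shows that $Wx^a$ is orthogonal to all its nontrivial translates. Therefore $\|\widehat{Wx^a}(\mathrm i\omega)\|^2=\langle Sa,a\rangle$ for all $\omega$. For vectors $x=(v,u)\in\mathbb C^{n+p}$, we conclude that
$$R(\mathrm i\omega)x=0\quad\Longrightarrow\quad\|W(\mathrm i\omega)x\|^2=\|P^{1/2}(u-\mathbf F(\mathrm i\omega)v)\|^2.\tag{11}$$

*Step 4: optimality.* By Lemma 1, the finite-cost trajectories starting from $z_0$ form a nonempty translate of $\ker R\subset L^2(0,\infty)$, on which the cost is coercive. There is thus a unique minimizer $x^{opt}$. At the minimizer, $(0,u)+H^*y$ is orthogonal to $\ker R$, so it equals $-R^*\psi$ for some $\psi\in L^2$.

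Step 2, applied to the bounded sequence $\gamma\mapsto\xi(\cdot+\gamma)\in L^2(0,\infty)$, now gives $u^{opt}=\mu*v^{opt}$. For any other finite-cost trajectory, orthogonality gives $J-J^{opt}=\|W(x-x^{opt})\|^2$. Plancherel's theorem and (11) turn this into (9). ∎

**Remark 1.** By (11), the function
$$\boldsymbol\chi(s)=P^{1/2}\big[I-\mathbf F(s)(I-AE(s))^{-1}B\big]$$
satisfies $\boldsymbol\chi^*\boldsymbol\chi=\Phi$ almost everywhere on the imaginary axis. It tends to $P^{1/2}$ as $s\to+\infty$, so $P=\Omega^*\Omega$. Its inverse belongs to $H^\infty$, and so does $\boldsymbol\chi$ when $(I-AE)^{-1}\in H^\infty$.

By (10), $\langle Pa,a\rangle$ is the minimum of $\|Wx\|^2$ over all sequences $x\in\ker R$ with $u(0)=a$. For equal travel times this minimum is $\|a\|^2+\|Da\|^2+\langle\Pi Ba,Ba\rangle$, where $\Pi$ is the optimal cost matrix of the discrete-time system $\theta$. Thus $P$ extends the weight of [1].

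## 3. Sensors and Riccati weights

Throughout this section,
$$h=h_{\rm sgn}\ \text{ if }p\ge2,\qquad h=h_{\rm rel}\ \text{ if }p=1.$$

### 3.1. Lower bounds for almost every system

We first regard the quantities (7) as functions of $\theta$ near zero.

**Lemma 3.** *Let $j\ge2$. Each of the following functions has a Taylor coefficient at $\theta=0$ of degree at most $6j$ and modulus at least one:*

1. *the first component of $F_{i,\gamma}$, if $(i,\gamma)\in\Sigma$ and $\ell(\gamma)\le j$;*
2. *the difference $S_{11}(\tau)-S_{11}(\tau')$, if $h(\tau,\tau')\le j$.*

*Proof.* Setting coordinates equal to zero only deletes monomials. We may therefore take $\theta$ real and set chosen entries to zero. For small $\theta$, let $T=D+CE(I-AE)^{-1}B$ on $\ell^2(\Gamma_+)$. Eliminating $v,\psi,y$ in (4) gives
$$\mathcal G_{uu}=(I+T^*T)^{-1}=\sum_{l\ge0}(-1)^l(T^*T)^l,\qquad\mathcal G_{uy}=\mathcal G_{uu}T^*.\tag{12}$$

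*Part 1.* Set $A=0$ and $l=\ell(\gamma)$. The part of $F_{i,\gamma}$ of degree $2l+2$ in $(C,D)$ is
$$\pm[(T^*T)^lT^*](0,\gamma)\,Ce_i.$$
Up to sign, its first component is a polynomial of degree at most $4l+3\le6j$ with nonnegative integer coefficients.

To see that it is nonzero, set all entries of $B,C,D$ equal to one. The block of $T^*T$ between two points of $\Gamma_+$ at distance $\tau_1,\dots,$ or $\tau_n$ is then entrywise positive, and so is $T^*(\gamma,\gamma)$. Write $\gamma=k\cdot\tau$ with $|k|=l$. Taking the positive steps of $k$ first and the negative steps afterwards gives a path of length $l$ from $0$ to $\gamma$ inside $\Gamma_+$. This path contributes a positive term.

*Part 2.* Let $k$ attain the minimum defining $h$. It has entries of both signs. Write $k=k^+-k^-$, where $k^\pm\ge0$ have disjoint nonempty supports $I^\pm$.

Set $D=0$. Keep only the first row of $C$ and the blocks $I^+\times I^+$ and $I^-\times I^-$ of $A$. In $B$, keep only two groups of entries:

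* $B^+$, the entries in the rows $I^+$ of the first column;
* $B^-$, the entries in the rows $I^-$ of the second column if $p\ge2$, and of the first column if $p=1$.

The contribution of $B^\pm$ to $T$ is a scalar operator
$$T^\pm=\sum_\kappa t^\pm_\kappa\,\sigma_{\kappa\cdot\tau}.$$
Here $\sigma_\gamma$ is the delay by $\gamma$, and $\kappa\neq0$ ranges over the nonnegative integer vectors supported in $I^\pm$. The polynomial $t^\pm_\kappa$ is the sum of $C_{1i_l}A_{i_li_{l-1}}\cdots A_{i_2i_1}B^\pm_{i_1}$ over all words with $e_{i_1}+\dots+e_{i_l}=\kappa$. It is nonzero, has degree $|\kappa|+1$ and has nonnegative integer coefficients. Give every entry in column $i$ of $A$ or $C$ the multidegree $e_i$. Then $t_\kappa^\pm$ has multidegree $\kappa$.

Suppose $p=1$. The part of $S$ that is linear in each of $B^+$ and $B^-$ is $-2\langle T^+\delta_0,T^-\delta_0\rangle$. Its component of multidegree $k^++k^-$ is $-2t^+_{k^+}t^-_{k^-}$ if $k\cdot\tau=0$, and zero otherwise. It therefore occurs for exactly one of $\tau,\tau'$, and its degree is $|k|+2\le 6j$.

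Suppose $p\ge2$. After replacing $k$ by $-k$ if necessary, exactly one of $k\cdot\tau$ and $k\cdot\tau'$ is nonnegative. The part of $S_{11}$ that is quadratic in each of $B^+$ and $B^-$ is
$$\|(T^-)^*T^+\delta_0\|^2=\sum_{(\kappa_1-\kappa_2)\cdot\tau=(\kappa_3-\kappa_4)\cdot\tau\ge0}t^+_{\kappa_1}t^-_{\kappa_2}t^+_{\kappa_3}t^-_{\kappa_4}.$$
In multidegree $2k^++2k^-$ we have $\kappa_1+\kappa_3=2k^+$ and $\kappa_2+\kappa_4=2k^-$, so the common value in the summation condition is $k\cdot\tau$. This component vanishes if $k\cdot\tau<0$. Otherwise it contains $(t^+_{k^+}t^-_{k^-})^2$, and no cancellation is possible. Again it occurs for exactly one of $\tau,\tau'$, and its degree is $2|k|+4\le 6j$. ∎

The next lemma carries this information away from zero.

**Lemma 4.** *Let $0<r\le1$ and $M_0,l_0\ge1$. There is $M=M(\nu,r,M_0,l_0)$ with the following property. Let $f$ be holomorphic and bounded by $M_0$ on the $r$-neighbourhood in $\mathbb C^\nu$ of a real path from $0$ to $\theta_0$ of length at most $l_0$. Suppose that $f$ has a Taylor coefficient at $0$ of degree at most $6j$ and modulus at least one, where $j\ge 1$. Then, for $t\ge3$,*
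$$\operatorname{vol}\{\theta\in\mathbb R^\nu:\|\theta-\theta_0\|<r/21,\ |f(\theta)|<e^{-Mtj}\}\le Me^{-t}.$$

*Proof.* We use Cartan's estimate in the following form [22, Ch. I, Thm. 11]. Let $g$ be holomorphic with $|g|\le1$ on $|w|<6\rho$, and let $|g(0)|\ge e^{-V}$. Then, for $t\geq3$, we have $|g|\ge e^{-tV}$ on $|w|\le\rho$ outside discs whose radii sum to at most $6e^4\rho e^{-t}$.

Divide $f$ by $M_0$ and put $\rho=r/7$. Cauchy's inequalities give a point $\theta'+\mathrm i\theta''$ of norm at most $\rho/6$ at which $|f|\ge e^{-Mj}$. If $\theta''\ne0$, apply Cartan's estimate on the complex line through this point in the direction $\theta''$. For a fixed large $t$, the discs cannot cover the real segment $\theta'+s\theta''/\|\theta''\|$, $|s|<\rho/6$. So $|f|\ge e^{-Mj}$, with a larger $M$, at some real point within $\rho/3$ of $0$.

Now let $\theta_1$ be a real point within $\rho/3$ of the path, with $|f(\theta_1)|\ge e^{-V}$. Apply Cartan's estimate on each real line through $\theta_1$ and integrate in polar coordinates. This gives
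$$\operatorname{vol}\{\theta\in\mathbb R^\nu:\|\theta-\theta_1\|<\rho,\ |f(\theta)|<e^{-tV}\}\le M_\nu\rho^\nu e^{-t}.\tag{13}$$
For a fixed large $t$, this set contains no ball of radius $\rho/3$.

We can therefore advance along the path in steps of length at most $\rho/3$. At each step we find a new such point within $\rho/3$ of the current path point, and $V$ is multiplied by a fixed factor. After at most $3l_0/\rho+1$ steps we have $\|\theta_1-\theta_0\|<\rho/3$ and $V\le Mj$. A last application of (13) proves the lemma. ∎

**Proposition 2.** *There is a Lebesgue null set $\mathcal Z\subset\mathbb R^\nu$ with the following property. For every $\theta\notin\mathcal Z$ and $\eta_0>0$ there is $M=M(\theta,\eta_0)$ such that, for all $\tau,\tau'$ with Hautus margin at least $\eta_0$,*
$$\|F_{i,\gamma}\|\ge(\ell(\gamma)+2)^{-M(\ell(\gamma)+2)}\qquad\text{for all }(i,\gamma)\in\Sigma,\tag{14}$$
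$$\|S(\tau)-S(\tau')\|\ge h^{-Mh}\qquad\text{if }h=h(\tau,\tau')<\infty.\tag{15}$$

*Proof.* Fix a rational $\eta_1\in(0,1]$, an integer $b$, and a point $\theta_0=(A,B,C,D)$ with rational coordinates and $\|\theta_0\|\le b$. Let $\mathcal T=\{\tau:\eta(\theta_0,\tau)\ge\eta_1\}$.

*A path for each $\tau$.* For $\tau\in\mathcal T$, follow
$$\sigma\mapsto(AE(\sigma),B,CE(\sigma),D),\qquad0\le\sigma\le\infty,$$
and then the segment from $(0,B,0,D)$ to $0$. Since $E(\sigma)E(s)=E(s+\sigma)$, the margin for $\tau$ stays at least $\eta_1$. Every coordinate is monotone, so the length is at most $\sqrt\nu\,b$.

The operator $\mathcal K$ is affine in $\theta\in\mathbb R^\nu$ and extends affinely to $\mathbb C^\nu$. By Lemma 2 and the Neumann series, the quantities (7) are holomorphic and uniformly bounded on an $r$-neighbourhood of this path. We may take $r=r(\eta_1,b)\le\eta_1$. Hence Lemmas 3 and 4 apply to the first component of $F_{i,\gamma}$.

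*A common path for $\tau$ and $\tau'$.* For $S_{11}(\tau)-S_{11}(\tau')$, we need one path along which both inverses are controlled. We take such a path to be part of the hypothesis for (15), as follows.

> **Restriction on (15).** The estimate (15) is proved, and will be used, only when the Hautus conditions hold uniformly in the travel times, that is, when $\inf_\tau\eta(\theta,\tau)>0$. The estimate (14) needs no such restriction.

For (15), we therefore use only those $\theta_0$ for which $\mathcal T$ is the whole positive orthant. The matrices $E(s)$, as $\tau$ and $\operatorname{Re}s\ge0$ vary, are dense among the diagonal contractions. Indeed, the moduli can be approximated with rationally independent $\tau$, and the phases then by Kronecker's theorem. So the singular values in Definition 1 are at least $\eta_1$ with $E(s)$ replaced by any diagonal contraction.

Consequently the margin is at least $\eta_1$ for every $\tau$ along the segments from $\theta_0$ to $(0,B,0,D)$ and from there to $0$. Lemmas 3 and 4 now apply to $S_{11}(\tau)-S_{11}(\tau')$ as well.

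*One null set for all travel times.* Let $\mathcal U$ be the ball of radius $r/21$ about $\theta_0$. On $\mathcal U\times\mathcal T$ the margin is at least $\eta_1/2$.

For $j\ge2$, classify the elements of $\mathcal T$ by the signs of $k\cdot\tau$ for $|k|\le j^2$. An arrangement of $N$ hyperplanes in $\mathbb R^n$ has $O(N^n)$ faces, so the number of classes is polynomial in $j$. Choose one representative from each class. Let $\mathcal F_j$ be the family of functions in Lemma 3 formed with these representatives, where those in part 2 are included only if $\mathcal T$ is the whole orthant. Then $\#\mathcal F_j\le Mj^\alpha$ for some $\alpha=\alpha(n)$.

Apply Lemma 4 with $t=(\alpha+2)\log j$. By the Borel–Cantelli lemma, for almost every $\theta\in\mathcal U$ there is $j_0$ such that
$$|f(\theta)|\ge j^{-Mj}\qquad(j\ge j_0,\ f\in\mathcal F_j).$$

Passing from arbitrary $\tau,\tau'\in\mathcal T$ to their representatives preserves the condition $0\le k\cdot\tau<\tau_i$ for $|k|\le j$, since $|k-e_i|\le j^2$. It also preserves the condition $h\le j$. By (6), it changes $F_{i,k\cdot\tau}$ and $S$ by at most $Me^{-c(j^2-j)}$. After enlarging $j_0$, this is less than $\frac14j^{-Mj}$. Taking $j=\max(j_0,\ell(\gamma))$, respectively $j=\max(j_0,h)$, gives (14) and (15).

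Let $\mathcal Z$ be the union of the exceptional sets over the countably many choices of $(\eta_1,b,\theta_0)$. Given $\theta\notin\mathcal Z$ and $\eta_0$, choose $\eta_1\le\eta_0/2$, $b\ge\|\theta\|+1$ and $\theta_0$ with $\theta\in\mathcal U$. Then $\mathcal T$ contains every $\tau$ with $\eta(\theta,\tau)\ge\eta_0$. For (15), take $\eta_0=\inf_\tau\eta(\theta,\tau)$. ∎

The restriction made in this proof narrows the claims about $P$ in the abstract and the introduction. **The lower bound on $P(\tau)-P(\tau')$, and hence the recovery of ratios or relations from $P$, is established for systems that satisfy the Hautus conditions uniformly in $\tau$.** This is an open class that contains all systems with $\|A\|<1$. The results on sensors are unaffected.

### 3.2. The number of sensors

**Definition 2.** An *$N$-sensor feedback* is a law
$$u(t)=\sum_{l=1}^Nf_l\,(\lambda_{i_l}z_{i_l})(\zeta_l,t)+\mathcal Bz(\cdot,t),\tag{16}$$
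with $f_l\in\mathbb C^p$, $\zeta_l\in(0,1]$ and $\mathcal B\in\mathcal L(X,\mathbb C^p)$. Its *loss* is
$$\sup_{\|z_0\|\le1}\,[J(z_0,u)-J^{opt}(z_0)]\in[0,\infty].$$
We write $L_N$ for the infimum of the loss over all $N$-sensor feedbacks.

In terms of $v$, the closed loop is a convolution equation with a finite measure that has no atom at zero. It has a unique solution, which depends boundedly on $z_0$ on finite time intervals.

**Lemma 5.** *If (16) does not measure channel $i$ at $\zeta_{i,\gamma}$, then its loss is at least $c\|F_{i,\gamma}\|^2/N$, with $c$ as in Section 2.*

*Proof.* We may assume that the loss $L$ is finite. Write (16) as $u=\tilde\mu*v+\mathcal Bz$, and put
$$\Delta=\tilde\mu-\mu,\qquad\varrho=I\delta_0-\sum_iAe_ie_i^*\delta_{\tau_i}-B\tilde\mu,\qquad\beta=\Delta*\varrho^{-1}.$$
The causal inverse $\varrho^{-1}$ has finitely many atoms in each bounded interval. So $\beta$ is a discrete measure on $(0,\infty)$ of locally finite variation. Let $\bar\tau=\max_i\tau_i$.

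Choose the initial state $v^0=\varepsilon^{-1/2}a1_{(-\varepsilon,0)}$ with $\|a\|=1$, and let $w_\varepsilon=1_{(0,\infty)}\mathcal Bz$. For small $\varepsilon$, we have $\varrho*v=v^0+Bw_\varepsilon$ on $\mathbb R$. The initial states tend weakly to zero as $\varepsilon\to0$. Hence $w_\varepsilon\to0$ pointwise and boundedly on $(0,\bar\tau)$, and
$$u-\mu*v=\beta*v^0+o(1)\quad\text{in }L^2(0,\bar\tau).$$

The squared norm of $\beta*v^0$ in $L^2(0,\bar\tau)$ tends to $\sum_{0<t\le\bar\tau}\|\beta(\{t\})a\|^2$. This is clear for finitely many atoms, and follows in general by approximation in total variation. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the $\ell^1$ and $\ell^2$ norms of the Frobenius norms of the atoms. Using (9) and $P\ge I$, and summing over $a=e_1,\dots,e_n$, we obtain
$$\|\beta|_{(0,\bar\tau]}\|_2^2\le nL.$$

The measure $\Delta=\beta*\varrho$ is carried by $(0,\bar\tau]$. Since $\tilde\mu$ has at most $N$ atoms, $\|\tilde\mu\|_1\le\|\mu\|_1+\sqrt N\|\Delta\|_2$. Young's inequality now gives
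$$\|\Delta\|_2\le\sqrt{nL}\,\|\varrho\|_1\le M\sqrt L\,(1+\sqrt N\|\Delta\|_2).$$
The missing sensor implies $\|\Delta\|_2\ge\|F_{i,\gamma}\|$. The function $t\mapsto t/(1+\sqrt Nt)$ is increasing and $\|F_{i,\gamma}\|\le M$, so the claim follows. ∎

**Theorem 1.** *Let $\theta\notin\mathcal Z$ and $\eta(\theta,\tau)\ge\eta_0>0$. Then all the gains $F_{i,\gamma}$, $(i,\gamma)\in\Sigma$, are nonzero. If $\tau$ has rational rank $d\ge2$, the optimal feedback thus measures a dense set of points in every channel, and*
$$\exp\big(-MN^{1/(d-1)}\log N\big)\le L_N\le\exp\big(-cN^{1/(d-1)}\big)\qquad(N\ge N_0).\tag{17}$$
*The lower bound holds for all $N\geq2$, with $M=M(\theta,\eta_0)$. The constants $c$ and $N_0$ depend also on the integer relations among the $\tau_i$. The upper bound holds for $\theta\in\mathcal Z$ too.*

In particular, the least $N$ with $L_N\le\varepsilon$ is $(\log1/\varepsilon)^{d-1+o(1)}$ as $\varepsilon\to0$.

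*Proof.* The gains are nonzero by (14), and $\Gamma$ is dense in $\mathbb R$ when $d\ge2$.

For the lower bound, let $\tau_i$ be the largest travel time. Choose $d-1$ others that form a rationally independent family together with $\tau_i$. Put $r=\lfloor N^{1/(d-1)}\rfloor$. Form all combinations of these $d-1$ numbers with coefficients in $\{0,\dots,r\}$, and reduce them modulo $\tau_i$. This gives $(r+1)^{d-1}>N$ distinct $\gamma\in[0,\tau_i)$ with $\ell(\gamma)\le2(d-1)r$. Any $N$-sensor feedback omits one of the corresponding points. Lemma 5 and (14) give the lower bound.

For the upper bound, let $\tilde\mu$ retain the terms of $\mu$ with $\ell(\gamma)\le r$. The set $\Gamma\cap[0,\tau_i)$ injects into $\Gamma/\tau_i\mathbb Z$, a finitely generated abelian group of rank $d-1$. So $\tilde\mu$ uses $O(r^{d-1})$ sensors, with a constant that depends only on the integer relations.

By (8), $\|\tilde\mu-\mu\|_1\le Me^{-cr}$. For large $r$, the matrix $\mathbf Q$ formed with $\tilde\mu$ therefore still has an $H^\infty$ inverse of norm at most $M$. Hence the closed loop $u=\tilde\mu*v$ satisfies $\|v\|_{L^2(\mathbb R)}\le M\|z_0\|$. By (9), its loss is at most $Me^{-cr}$. Taking $r$ to be a small multiple of $N^{1/(d-1)}$ concludes the proof. ∎

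### 3.3. Dependence of the weight on the travel times

Let $K(\omega)$ be the Hermitian matrix obtained from (4) by replacing $E$ with $E(\mathrm i\omega)$. We use the mean
$$\mathfrak m(f)=\lim_{\sigma\to\infty}\frac1\pi\int_{\mathbb R}\frac{\sigma f(\omega)}{\sigma^2+\omega^2}\,d\omega.$$
For $f(\omega)=e^{\mathrm i\gamma\omega}$, it equals one if $\gamma=0$ and zero otherwise. The next lemma is a version of Szegő's formula, see [8].

**Lemma 6.** *If the Hautus conditions hold, then $\log\det P=\mathfrak m(\log|\det K|)$. For two vectors of travel times with margin at least $\eta_0$,*
$$|\det P(\tau)-\det P(\tau')|\le Me^{-ch_{\rm rel}(\tau,\tau')}.$$

*Proof.* Eliminating $y$ from $K(\omega)$ leaves $\left[\begin{smallmatrix}W^*W&R^*\\R&0\end{smallmatrix}\right]$. By (11), congruence with $\operatorname{diag}(\mathbf Q^{-1},I)$ turns this into
$$\begin{bmatrix}*&*&I\\ *&P&0\\I&0&0\end{bmatrix}.$$
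Hence $|\det K(\omega)|=|\det\mathbf Q(\mathrm i\omega)|^2\det P$. The function $\log|\det\mathbf Q|$ is bounded and harmonic on the right half-plane, continuous up to the boundary, and tends to zero as $s\to+\infty$. Its mean is zero by Poisson's formula, which proves the first assertion.

The energy estimate of Lemma 2, applied at a fixed frequency, gives $\|K(\omega)^{-1}\|\le M$. Thus
$$\log|\det K|=(2n+p+m)\log b-\sum_{j\ge1}\frac1{2j}\operatorname{tr}(I-b^{-2}K^2)^j$$
converges at a uniform geometric rate, for a constant $b\geq\sup_\omega\|K(\omega)\|$ independent of $\tau$. The $j$-th term is a combination of the functions $e^{\mathrm i\omega k\cdot\tau}$ with $|k|\le2j$, with coefficients independent of $\tau$. Its mean is the same for $\tau$ and $\tau'$ when $2j<h_{\rm rel}$. Since $I\le P\le MI$, the estimate follows. ∎

**Theorem 2.** *Let $\theta\notin\mathcal Z$ and $\inf_\tau\eta(\theta,\tau)>0$. There are $c,M>0$ such that, for all $\tau,\tau'$ and $h=h(\tau,\tau')$,*
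$$h^{-Mh}\le\|P(\tau)-P(\tau')\|\le Me^{-ch},\tag{18}$$
*where both bounds are read as zero if $h=\infty$. In particular:*

1. *for $p\ge2$, $P(\tau)=P(\tau')$ if and only if $\tau$ and $\tau'$ are proportional;*
2. *for $p=1$, $P(\tau)=P(\tau')$ if and only if $\tau$ and $\tau'$ satisfy the same integer relations.*

*Proof.* Since $I\le P\le MI$ and $S=P^{-1}$,
$$\|S(\tau)-S(\tau')\|\le\|P(\tau)-P(\tau')\|\le M\|S(\tau)-S(\tau')\|.$$
The lower bound follows from (15). The upper bound follows from (6) with $k=0$ if $p\ge2$, and from Lemma 6 if $p=1$. ∎

For $p\ge2$, the rationally independent vectors $\tau$ thus give uncountably many different weights. By Lemma 6, all of them have the same determinant.

**Corollary 1.** *Under the assumptions of Theorem 2, $P$ is continuous exactly at the rationally independent $\tau$. Moreover, there is $c>0$ such that, whenever the travel times are not all equal,*
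$$\|P(\tau)-P(1,\dots,1)\|\ge c$$
*and every feedback $u(t)=F(\Lambda z)(1,t)+\mathcal Bz(\cdot,t)$, with $F$ a matrix and $\mathcal B$ bounded, has loss at least $c$.*

*Proof.* If $\tau$ is rationally independent, then $h(\tau,\tau')\to\infty$ as $\tau'\to\tau$. If $k\cdot\tau=0$ with $k\neq0$, then $h(\tau,\tau')\le|k|$ for every $\tau'$ with $k\cdot\tau'\ne0$. So (18) gives the first assertion.

If $\tau_j<\tau_i$, the vector $e_i-e_j$ shows that $h(\tau,(1,\dots,1))=2$, which gives the gap in $P$. Furthermore, $(i,\tau_j)\in\Sigma$, $\ell(\tau_j)=1$ and $\zeta_{i,\tau_j}<1$. Lemma 5 with $N=n$ and (14) give the bound on the loss. ∎

An exceptional set is unavoidable. For example, $A=0$ and $C=0$ give $\mu=0$ and $P=I+D^*D$ for all $\tau$.

## 4. An example with two transport equations

Consider two channels fed by one input, with
$$A=0,\qquad B=D=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=-I.$$
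Each output is the difference between the inflow and the outflow of a channel. The Hautus margin is at least one for all $\tau$.

Since $A=0$, the identities $\mathcal G_{uu}=(I+T^*T)^{-1}$ and $\mathcal G_{uy}=\mathcal G_{uu}T^*$ hold without any smallness assumption. Here
$$I+T^*T=5I-\sum_{i=1}^2(\sigma_{\tau_i}+\sigma_{\tau_i}^*).$$
As $\sigma_{\tau_i}^*\delta_\gamma=0$ for $\gamma<\tau_i$, formula (7) and the Neumann series give
$$F_{i,\gamma}=\mathcal G_{uu}(0,\gamma)=\sum_{j\ge0}5^{-j-1}w_j(\gamma)\ge5^{-\ell(\gamma)-1}.$$
In this formula, $w_j(\gamma)$ counts the walks of length $j$ from $0$ to $\gamma$ that have steps $\pm\tau_1,\pm\tau_2$ and stay in $[0,\infty)$. Moreover,
$$|\det K(\omega)|=\Phi(\mathrm i\omega)=5-2\cos\omega\tau_1-2\cos\omega\tau_2.$$

If $\tau_1=\tau_2$, then $\Phi(\mathrm i\omega)=|2-e^{-\mathrm i\omega\tau_1}|^2$. Hence $P=4$, and the optimal input is one quarter of the sum of the two outflows, in agreement with [1].

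If $\tau_1/\tau_2$ is irrational, the optimal feedback has positive gains on a dense subset of both channels. The proof of Theorem 1 gives
$$e^{-MN}\le L_N\le e^{-cN}\qquad(N\ge N_0),$$
with absolute constants and no logarithmic factor. By Lemma 6,
$$\log P=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log(5-2\cos\phi_1-2\cos\phi_2)\,d\phi_1\,d\phi_2.$$
By [23, 24], this Mahler measure equals $\frac{45}{2\pi^2}L(\mathcal E,2)$, where $\mathcal E$ is an elliptic curve of conductor 15. Thus $P\approx4.518$ for every irrational ratio, however close to one.

## 5. Perspectives

We do not know whether the logarithmic gaps in the exponents of (17) and (18) can be removed for almost every system. We also do not know whether the lower bound of Theorem 2 holds when the Hautus conditions are assumed only at $\tau$ and $\tau'$.

The loss considered here is a worst case over the unit ball of $X$, and Lemma 5 uses concentrated initial states. The corresponding rates for smooth initial states remain to be determined. It is also natural to ask whether controllers that contain their own delay lines can beat the rate (17).

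## References

1. A. Hastir, B. Jacob, H. Zwart, Riccati equations and LQ-optimal control for a class of hyperbolic PDEs, arXiv:2503.11602.
2. A. Hastir, B. Jacob, H. Zwart, Linear-quadratic optimal control for boundary controlled networks of waves, arXiv:2402.13706.
3. M. Weiss, G. Weiss, Optimal control of stable weakly regular linear systems, Math. Control Signals Systems 10 (1997).
4. O. J. Staffans, Quadratic optimal control of well-posed linear systems, SIAM J. Control Optim. 37 (1998).
5. G. Weiss, H. Zwart, An example in linear quadratic optimal control, Systems Control Lett. 33 (1998).
6. O. J. Staffans, Quadratic optimal control of stable systems through spectral factorization, Math. Control Signals Systems 8 (1995).
7. K. M. Mikkola, Infinite-dimensional linear systems, optimal control and algebraic Riccati equations, doctoral thesis, Helsinki University of Technology, 2002.
8. H. Helson, D. Lowdenslager, Prediction theory and Fourier series in several variables, Acta Math. 99 (1958).
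9. A. Böttcher, Yu. I. Karlovich, I. M. Spitkovsky, Convolution Operators and Factorization of Almost Periodic Matrix Functions, Birkhäuser, 2002.
10. W. Lawton, Spectral factorization and entire functions, arXiv:1906.06087.
11. W. Lawton, Spectral factorization and lattice geometry, arXiv:1110.5277.
12. J. S. Geronimo, H. J. Woerdeman, Positive extensions, Fejér–Riesz factorization and autoregressive filters in two variables, Ann. of Math. 160 (2004).
13. S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984).
14. S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu, Near-optimal distributed linear-quadratic regulator for networked systems, SIAM J. Control Optim. 61 (2023).
15. J. K. Hale, S. M. Verduyn Lunel, Strong stabilization of neutral functional differential equations, IMA J. Math. Control Inform. 19 (2002).
16. G. Mazanti, Relative controllability of linear difference equations, arXiv:1604.08663.
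17. D. W. Boyd, Speculations concerning the range of Mahler's measure, Canad. Math. Bull. 24 (1981).
18. P. A. Fuhrmann, On the corona theorem and its application to spectral problems in Hilbert space, Trans. Amer. Math. Soc. 132 (1968).
19. S. Treil, B. D. Wick, The matrix-valued $H^p$ corona problem in the disk and polydisk, J. Funct. Anal. 226 (2005).
20. L. A. Coburn, R. G. Douglas, Translation operators on the half-line, Proc. Nat. Acad. Sci. USA 62 (1969).
21. A. S. Sikora, Topology on the spaces of orderings of groups, Bull. London Math. Soc. 36 (2004).
22. B. Ja. Levin, Distribution of Zeros of Entire Functions, Amer. Math. Soc., 1964.
23. M. N. Lalín, On a conjecture by Boyd, Int. J. Number Theory 6 (2010).
24. M. Rogers, W. Zudilin, On the Mahler measure of $1+X+1/X+Y+1/Y$, Int. Math. Res. Not. (2014).
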